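# The worst case of finite-time Cholesky factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time Cholesky factorization converges on each fixed positive semi-definite matrix as its horizon $T$ grows. We determine how much of this accuracy survives perturbation. Consider the $n\times n$ matrices $A$ for which $A+\delta I$ is positive semi-definite with diagonal at most one. For every unpivoted Cholesky method whose column scalings depend only on the pivots, we reduce the worst entrywise residual on this class exactly to a scalar recursion. Such a method improves on the zero factor uniformly in $n$ only if it shifts every pivot by at least $\delta$. For the finite-time method with the best horizon, the worst residual is
$$\left(\delta/\log^{n-1}(1/\delta)\right)^{1/(2n-1)}$$
up to absolute constants, for all $n\ge2$ and $0<\delta\le1/8$. We then consider binary floating-point arithmetic with unit roundoff $u$, recursive summation and accurately evaluated scalar functions. We construct one positive definite matrix of order $O(\log(1/u))$ on which the unblocked method has residual $\Omega(1/\sqrt{\log(1/u)})$ for every $T$, and we show that this order is sharp. The method is therefore not backward stable.

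## 1. Introduction

The Cholesky algorithm writes a positive definite matrix as
$$A=LL^\top,$$
with $L$ lower triangular, one column at a time. Given a pivot $\alpha$ and the column $r$ below it, it stores $\sqrt\alpha$ and $r/\sqrt\alpha$. For a semi-definite matrix the pivot may vanish, and after rounding it may be negative. An inexpensive remedy is to store
$$\ell(\alpha)\quad\text{and}\quad g(\alpha)\,r,$$
where $\ell$ and $g$ are regularized versions of $\alpha^{1/2}$ and $\alpha^{-1/2}$.

Manavalan and Schönlieb [9] obtain such functions from a scalar dynamical system stopped at time $T$, and call the resulting method *finite-time Cholesky* (FT-Cholesky). In exact arithmetic, they give residual bounds $O(e^{-\eta T})$ for definite matrices and $O(1/T)$ for semi-definite matrices, with constants depending on the matrix. Their experiments with $T=10^{14}$ mostly reach residuals near machine precision. They suggest tuning $T$ in the harder cases and leave backward stability as an open problem.

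We show that these results cannot be upgraded to backward stability, however $T$ is tuned. The obstruction is the exponential convergence itself. A method that treats the large pivots almost exactly allows a perturbation to grow through them, and no treatment of the small pivots can undo that growth.

### 1.1. Previous work

The closest earlier work is Higham's *perturbation analysis of the semi-definite factorization* [5], [6, Ch. 10]. To first order, a perturbation reaches the Schur complement amplified by as much as $(1+\|A_{11}^{-1}A_{12}\|_2)^2$. Kahan's matrix [7] makes this factor exponentially large even under complete pivoting. Our lower bounds use this amplification. For a regularized method, however, the amplification competes with a damping that depends on the pivots, and the first-order bound does not decide the outcome.

*Diagonal loading* factors $A+\mu I$, and its sufficiency is classical. Demmel [1] showed that floating-point Cholesky succeeds on a matrix with unit diagonal whose least eigenvalue exceeds roughly $n^2u$. Kulkarni, Demmel and Grigori [8] extend this analysis to emulated and low-precision arithmetic. They also perturb pivots to avoid breakdown, and note that their error guarantees are then lost.

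*Deflation* skips the pivots below a threshold. For semi-definite input in exact arithmetic, Wright [10] bounds the resulting perturbation in terms of the square root of the threshold. Deflation with a fixed threshold belongs to the class studied here.

*Modified Cholesky methods* [3, 4] generally inspect off-diagonal entries too, and the *hemiplex factorization* [2] changes the number system. Both lie outside our class.

We know of no earlier exact worst-case formula for this class of methods, and no earlier proof that loading is necessary within it.

### 1.2. Contributions

The first three results concern exact arithmetic and the normalized class of matrices in the abstract.

1. We find the exact worst-case residual of every method whose two scalars per column depend only on the pivots seen so far. Extremal matrices are constructed explicitly (Theorem 2.2).
2. We prove that under-loading a single pivot value destroys every nontrivial guarantee that is uniform in the dimension (Theorem 2.3). For continuous functions of the current pivot, complete pivoting does not help (Proposition 2.4).
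3. We determine the best worst-case accuracy of FT-Cholesky, up to absolute constants, for all $n\ge2$ and $0<\delta\le1/8$ (Theorem 2.5). With pivot-dependent horizons, the best guarantee uniform in $n$ is of order $\sqrt\delta$ (Corollary 2.6).
4. We answer the stability question of [9] negatively for the unblocked algorithm with recursive summation and accurate scalar functions, with matching upper and lower bounds (Theorem 3.1). We also give a positive definite $4\times4$ matrix whose relative residual in double precision exceeds $10^7$ at $T=10^{14}$.

Sections 2.1 and 2.2 develop the scalar recursion, and Section 2.3 applies it to FT-Cholesky. Section 3 treats rounding errors.

## 2. The worst case of a scalar rule

Write $\|M\|_{\max}=\max_{i,j}|M_{ij}|$ and $\alpha_+=\max\{\alpha,0\}$. Logarithms are natural. For $0\le\delta<1$, let
$$\mathcal A_n(\delta):=\{A=A^\top\in\mathbb R^{n\times n}:\ A+\delta I\succeq0,\ \ A_{ii}+\delta\le1\text{ for all }i\}.$$

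A *scalar rule* specifies real numbers $\ell_k,g_k$ as functions of $\alpha_1,\dots,\alpha_k$, independently of $n$. It is *memoryless* if $\ell_k=\ell(\alpha_k)$ and $g_k=g(\alpha_k)$. It is used as follows.

> **Algorithm 2.1 (Cholesky factorization with a scalar rule).** For $k=1,\dots,n$:
>
> 1. $\alpha_k\gets A_{kk}-\sum_{j<k}L_{kj}^2$.
> 2. $r_{ik}\gets A_{ik}-\sum_{j<k}L_{ij}L_{kj}$ for $i>k$.
> 3. $L_{kk}\gets\ell_k$, and $L_{ik}\gets g_kr_{ik}$ for $i>k$.

The residual has entries
$$(A-LL^\top)_{kk}=\alpha_k-\ell_k^2,\qquad (A-LL^\top)_{ik}=(1-\ell_kg_k)\,r_{ik}\quad(i>k).\tag{2.1}$$
We study
$$\mathcal E_n:=\sup_{A\in\mathcal A_n(\delta)}\|A-LL^\top\|_{\max}.$$
Lower bounds in this norm also hold in the spectral and Frobenius norms.

Two rules serve as benchmarks. The zero factor has $\mathcal E_n=1$ for $n\ge2$. Diagonal loading uses $\ell=\sqrt{\alpha+\delta}$ and $g=1/\ell$, with $g=0$ when $\ell=0$. It has $\mathcal E_n=\delta$, which the input $-\delta I$ shows to be optimal.

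### 2.1. Variational formulation

We first solve the extremal problem for one step. For $x\ge0$, $a\in[-x,1]$ and $\gamma\ge0$, set
$$w:=\frac{a+x}{1+x}\in[0,1],\qquad \rho(x,a):=a+(1-a)x=w+(1-w)x^2.$$
Let $\Phi(x,a,\gamma)$ be the larger root of
$$q(y):=(1+y)(y-x)-\gamma\big(\rho(x,a)\,y-ax\big).$$
Since $q(x)=-\gamma(1-a)x^2\le0$, the roots are real and $x$ lies between them. Thus $\Phi$ is continuous, $\Phi\ge x$, and
$$\Phi(0,a,\gamma)=(\gamma a-1)_+,\qquad \Phi(x,a,\gamma)>x\ \text{ if }\ \gamma(1-a)x>0.\tag{2.2}$$
For $y>x$, dividing $q(y)$ by $y-x$ gives
$$\Phi(x,a,\gamma)\le y\iff\gamma\Big(a+(1-a)\frac{xy}{y-x}\Big)\le1+y.\tag{2.3}$$
The bracket is at least $\rho\ge0$ and is nondecreasing in $x$. Hence $\Phi$ is nondecreasing in both $x$ and $\gamma$.

**Lemma 2.1 (One step).** *Let $-xI\preceq P\preceq I$ and $\|v\|_2\le1$. Put $a=v^\top Pv$ and $P^+=P-\gamma Pvv^\top P$. Then*
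$$a\in[-x,1],\qquad\|Pv\|_2^2\le\rho(x,a),\qquad-\Phi(x,a,\gamma)\,I\preceq P^+\preceq I.$$
*Conversely, let $a\in[-x,1]$, $P=\operatorname{diag}(1,-x)$ and $v=(\sqrt w,\sqrt{1-w})^\top$. Then $v^\top Pv=a$, $\|Pv\|_2^2=\rho(x,a)$, and $-\Phi(x,a,\gamma)$ is an eigenvalue of $P^+$.*

*Proof.* We use the chord argument familiar from the Kantorovich inequality. Take the spectral measure of $P$ at $v$ and add mass $1-\|v\|_2^2$ at zero. The result is a probability measure on $[-x,1]$ with mean $a$. Therefore every convex $\psi$ on $[-x,1]$ with $\psi(0)=0$ satisfies
$$v^\top\psi(P)v\le w\,\psi(1)+(1-w)\,\psi(-x).$$
The choice $\psi(\lambda)=\lambda^2$ bounds $\|Pv\|_2^2$. For $y>x$, the choice $\psi(\lambda)=\lambda^2/(\lambda+y)$ gives
$$v^\top P(P+yI)^{-1}Pv\le\frac{w}{1+y}+\frac{(1-w)x^2}{y-x}=\frac{\rho y-ax}{(1+y)(y-x)}.$$
If $y>\Phi$, then $\gamma$ times the right side is at most one, so $P^++yI\succeq0$. Let $y$ decrease to $\Phi$. The bound $P^+\preceq I$ is immediate. In the two-dimensional case, direct calculation gives the first two identities and $\det(P^++yI)=q(y)$. ∎

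### 2.2. The worst case as a dynamical system

Given a scalar rule and numbers $\alpha_1,\dots,\alpha_k$, put $a_j=\alpha_j+\delta$ and define
$$x_0=0,\qquad x_j=\Phi(x_{j-1},a_j,g_j^2).\tag{2.4}$$
Call the sequence *admissible* if $-x_{j-1}\le a_j\le1$ at every step.

**Theorem 2.2 (Exact worst case).** *Fix a scalar rule, $0\le\delta<1$ and $k\le n$.*

*(a) The numbers $\alpha_1,\dots,\alpha_k$ are the first $k$ pivots of some $A\in\mathcal A_n(\delta)$ if and only if they are admissible.*

*(b) If $k<n$, the maximum of $|r_{ik}|$ over these matrices and $i>k$ is $\sqrt{\rho(x_{k-1},a_k)}$. Together with (a) and (2.1), this determines $\mathcal E_n$.*

*(c) Suppose the rule is memoryless and continuous. Evaluate $\ell$ and $g$ at $\alpha=a-\delta$, and define*
$$X_0=0,\qquad X_j=\max_{-X_{j-1}\le a\le1}\Phi(X_{j-1},a,g^2).$$
*Then, for $n\ge2$,*
$$\mathcal E_n=\max\Big\{\max_{-X_{n-1}\le a\le1}|\ell^2-\alpha|,\ \ \max_{-X_{n-2}\le a\le1}|1-\ell g|\sqrt{\rho(X_{n-2},a)}\Big\}.\tag{2.5}$$

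*Proof.* We write each reduced matrix as a Gram matrix in a changing, possibly indefinite, inner product. Lemma 2.1 bounds this inner product, and its equality case can be used at every step.

*Step 1: Representation.* Suppose that $(A+\delta I)_{im}=v_i^\top P_0v_m$ with $P_0$ symmetric. Define
$$P_j=P_{j-1}-g_j^2\,P_{j-1}v_jv_j^\top P_{j-1}.$$
Induction on $j$ shows that, for $i,m>j$,
$$(A+\delta I)_{im}-\sum_{h\le j}L_{ih}L_{mh}=v_i^\top P_jv_m.$$
In particular, $a_j=v_j^\top P_{j-1}v_j$ and $r_{ij}=v_i^\top P_{j-1}v_j$.

*Step 2: Upper bounds.* Every $A\in\mathcal A_n(\delta)$ has this representation with $P_0=I$ and $\|v_i\|_2\le1$. Lemma 2.1 inductively gives admissibility and $-x_jI\preceq P_j\preceq I$. It also gives $|r_{ik}|\le\|P_{k-1}v_k\|_2\le\sqrt{\rho(x_{k-1},a_k)}$.

*Step 3: Extremal matrices.* Take an admissible sequence. In $\mathbb R^{n+1}$, with basis $\mathbf e_0,\dots,\mathbf e_n$, let $P_0=\operatorname{diag}(0,1,\dots,1)$. We maintain two properties:

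- $P_j\mathbf e_i=\mathbf e_i$ for $i>j$;
- $P_jz_j=-x_jz_j$ for a unit vector $z_j\in\operatorname{span}(\mathbf e_0,\dots,\mathbf e_j)$.

They hold for $j=0$ with $z_0=\mathbf e_0$. At step $j$, choose
$$v_j=\sqrt{w_j}\,\mathbf e_j+\sqrt{1-w_j}\,z_{j-1},\qquad w_j=\frac{a_j+x_{j-1}}{1+x_{j-1}}.$$
The update acts only on the invariant plane spanned by $\mathbf e_j$ and $z_{j-1}$. The equality case of Lemma 2.1 gives the prescribed $a_j$ and supplies $z_j$.

If $k<n$, let $v_{k+1}$ be a unit vector parallel to $P_{k-1}v_k$, and set any remaining vectors to zero. Since $0\preceq P_0\preceq I$, the resulting $A$ lies in $\mathcal A_n(\delta)$. It has the prescribed pivots and attains the bound in (b).

*Step 4: Memoryless rules.* Both $\Phi$ and the interval $[-x,1]$ grow with $x$. By induction, $X_j$ is therefore the largest attainable value of $x_j$. Since $X_j$ is nondecreasing in $j$ and $\rho$ is nondecreasing in $x$, formula (2.5) follows from (2.1). ∎

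The next pivot can always be chosen to be $-x_k-\delta$. Hence every admissible sequence satisfies
$$\mathcal E_{k+1}\ge x_k+\delta.\tag{2.6}$$

Call a rule *$\delta$-loaded* if
$$g_k^2\,(\alpha_k+\delta)\le1\qquad\text{for all }k\text{ and all }\alpha_1,\dots,\alpha_k\in[-\delta,1-\delta].$$
This says that the effective pivot $g_k^{-2}$ always exceeds $\alpha_k$ by at least $\delta$.

**Theorem 2.3 (Loading is necessary).** *Let $0\le\delta<1$.*

*(a) A memoryless $\delta$-loaded rule has $\mathcal E_n=\mathcal E_2$ for all $n\ge2$.*

*(b) If a memoryless rule is not $\delta$-loaded and $g\not\equiv0$ on $[-\delta,1-\delta)$, then $\mathcal E_n\to\infty$.*

*(c) Every scalar rule that is not $\delta$-loaded has $\sup_n\mathcal E_n\ge1$.*

*Proof.* For a loaded rule, (2.2) gives $x_j=0$ along every admissible sequence. Theorem 2.2(a,b) then proves (a).

For any other rule, some admissible sequence reaches $x_k>0$. Extend it by repeating one value $a\in[0,1)$. Suppose that $g_j^2\ge\gamma_0>0$ along the extension. Then $x_j\ge\Phi(x_{j-1},a,\gamma_0)$. A finite limit $x$ would satisfy $x\ge\Phi(x,a,\gamma_0)$, contradicting (2.2). So $x_j\to\infty$, and $\mathcal E_n\to\infty$ by (2.6).

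For (b), choose $a$ with $g(a-\delta)\ne0$.

For (c), suppose that $\varepsilon:=\sup_n\mathcal E_n<1$, and choose $a\in(\varepsilon^2,1)$. Since $\rho\ge a$, Theorem 2.2 gives $|1-\ell_jg_j|\le\varepsilon/\sqrt a$ and $\ell_j^2\le2$ along the extension. We may therefore take $\gamma_0=(1-\varepsilon/\sqrt a)^2/2$, which is a contradiction. ∎

Part (b) applies to skipping or clipping the pivots below any fixed threshold in $(0,1-\delta)$, when $\delta>0$. Part (c) shows that a rule cannot wait for a suspicious pivot before it starts loading. A variant of Kahan's matrix shows that the failure persists under pivoting.

**Proposition 2.4 (Complete pivoting).** *Suppose a memoryless rule with continuous $g$ is not $\delta$-loaded. There is $c>0$ such that, for all large $n$, some $A\in\mathcal A_n(\delta)$ has residual at least $e^{c\sqrt n}$ and causes no interchange under complete pivoting.*

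*Proof.* By continuity, there are $\alpha_0\le1-\delta$ and $\eta>0$ such that $g(\alpha)^{-2}\le\alpha+\delta-\eta$ on $[\alpha_0-\eta,\alpha_0]$. Put $m=n-1$, $h=\eta/(2m)$ and $\alpha_k=\alpha_0-2kh$.

Let $G$ be lower triangular of order $m$, with $G_{kk}=1/|g(\alpha_k)|\le1$ and $G_{ik}=-\sqrt h$ for $i>k$. Define
$$B=GG^\top+\operatorname{diag}(\alpha_k-G_{kk}^2),\qquad A=\begin{bmatrix}B&\eta\mathbf e_1\\ \eta\mathbf e_1^\top&\eta-\delta\end{bmatrix}.$$
Since $B+\delta I\succeq\eta I$, $B_{kk}\le\alpha_0$ and $\eta\le1$, we have $A\in\mathcal A_n(\delta)$.

By induction, the first $m$ pivots are $\alpha_1,\dots,\alpha_m$. Up to column signs, $L_{ik}=G_{ik}$ for $k<i\le m$, and $L_{n,1:m}=\eta(G^{-1}\mathbf e_1)^\top$. At step $k$, the diagonal entry with index $i\in(k,m]$ equals $\alpha_i+(i-k)h<\alpha_k$. The last diagonal entry is at most $\eta-\delta<\alpha_k$. Thus no interchange occurs.

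Forward substitution shows that the entries of $G^{-1}\mathbf e_1$ sum to at least $(1+\sqrt h)^{m-1}$. Hence $(LL^\top)_{nn}\ge\eta^2(1+\sqrt h)^{2m-2}/m$, which proves the claim. ∎

### 2.3. Dependence on $T$

In our normalization all pivots are at most one. For such pivots, FT-Cholesky [9, Algorithm 2.1] is the continuous memoryless rule
$$p=\big[e^{-2\alpha T}+2T\varphi_1(-2\alpha T)\big]^{-1},\qquad\ell=\sqrt p,\qquad g=T\ell\,\varphi_1(-pT),\tag{2.7}$$
where $\varphi_1(z)=(e^z-1)/z$. Equivalently, $g=(1-e^{-pT})/\sqrt p$.

We collect three facts about this rule. The identity $1/p=e^{-2\alpha T}+2\int_0^Te^{-2\alpha\tau}d\tau$ shows that $p$ increases with $\alpha$. It equals $1/(1+2T)$ at $\alpha=0$ and $1$ at $\alpha=1$. For $0<\alpha\le1$,
$$p-\alpha=p(1-\alpha)e^{-2\alpha T}=\frac{\alpha(1-\alpha)}{e^{2\alpha T}-1+\alpha}.\tag{2.8}$$
First, it follows that for all $\alpha\le1$,
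$$\alpha_+\le p\le\min\Big\{1,\ \alpha_++\frac1{2T}\Big\},\qquad1-\ell g=e^{-pT}.\tag{2.9}$$
Second, (2.8) gives $\alpha g^2\ge(1-e^{-\alpha T})^2(1-e^{-2\alpha T})$, so
$$1-3e^{-\alpha T}\le\alpha g^2\le1\qquad(0<\alpha\le1).\tag{2.10}$$
Third, let $\delta>0$. Since $g^2(\alpha+\delta)\le(1-e^{-pT})^2(1+\delta/p)$,
$$e^{pT}-1\le p/\delta\quad\Longrightarrow\quad g^2(\alpha+\delta)\le1-e^{-pT}.\tag{2.11}$$

By convexity, $e^{pT}-1\le p(e^T-1)$. So (2.11) shows that the rule is $\delta$-loaded when $T\le\log(1/\delta)$. Applying (2.10) at $\alpha=1-\delta$ shows that it is not loaded when $T>\log(3/\delta)/(1-\delta)$. For $\delta=2^{-53}$, Theorem 2.3 therefore says that $\mathcal E_n$ is bounded in $n$ if $T\le36.7$ and unbounded if $T\ge37.9$.

In a fixed dimension, longer horizons can be useful. The next theorem says how useful.

**Theorem 2.5 (Optimal horizon).** *Let $n\ge2$, $0<\delta\le1/8$, $\Lambda=\log(1/\delta)$ and*
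$$\varepsilon:=\Big(\frac{\delta}{\Lambda^{n-1}}\Big)^{1/(2n-1)}.$$
*In exact arithmetic, FT-Cholesky has $\mathcal E_n\ge\varepsilon/8$ for every $T>0$. It has $\mathcal E_n\le20\varepsilon$ for $T=\max\{\Lambda,(20\varepsilon)^{-2}\}$.*

*Proof.* Short horizons leave an off-diagonal error, and long horizons amplify $\delta$. For the upper bound we estimate the recursion for $X_k$. Put $m=n-1$ and $R=1/(\Lambda\varepsilon^2)$. Then $R^{2m+1}=1/(\delta^2\Lambda)$, and
$$\delta R^m=\varepsilon,\qquad\frac{\Lambda}{3m}\le\log R\le\frac{2\Lambda}3.\tag{2.12}$$

*Step 1: Short horizons.* Let $T\le4/\varepsilon^2$, and take $a_1=\varepsilon^2/8$. By (2.9), $pT\le1$. Theorem 2.2(b) gives $\mathcal E_n\ge e^{-1}\varepsilon/\sqrt8\ge\varepsilon/8$.

*Step 2: Long horizons.* Let $T>4/\varepsilon^2=4\Lambda R$, and take $a_1=\dots=a_m=a:=1/R$. By (2.12), $\delta R\le\delta^{1/3}\le1/2$. Thus $\alpha=a-\delta\ge a/2$ and $e^{-\alpha T}\le\delta^2$. Now (2.10) gives
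$$g^2a-1\ge(1-3\delta^2)(1+\delta R)-1\ge\delta R-\tfrac92\delta^2\ge\tfrac7{16}\delta R.$$
Hence $x_1\ge\frac7{16}\delta R$ and $g^2\ge1/a$. When $\gamma=1/a$, the number $x/a$ is a root of $q$. Monotonicity in $\gamma$ therefore yields $x_j\ge Rx_{j-1}$. By (2.6), $\mathcal E_n\ge\frac7{16}\delta R^m=\frac7{16}\varepsilon$.

*Step 3: Growth in one step.* Suppose that $x\le1/2$ and $\theta:=2T(x+\delta)<1$. We claim that, for every $a\in[-x,1]$,
$$\Phi(x,a,g^2)\le y:=\max\Big\{2x,\ \frac{\theta}{\log(1/\theta)}\Big\}.\tag{2.13}$$
Indeed, $xy/(y-x)\le2x$, so the bracket in (2.3) is at most $a_++2x\le p+\theta/T$. With $z=pT$,
$$g^2\Big(p+\frac\theta T\Big)-1\le\theta\,\frac{1-e^{-z}}z-e^{-z}.$$
The right side is nonpositive if $z\le\log(1/\theta)$. Otherwise it is at most $\theta/\log(1/\theta)$. The claim follows from (2.3).

*Step 4: Growth over all steps.* Take $T$ as in the statement and write $h_k=X_k+\delta$. We show that
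$$h_{m-1}\le\frac1{2T},\qquad h_m\le\frac1{2\sqrt T}.\tag{2.14}$$
If $R<400$, then $T=\Lambda$ and the rule is loaded. Thus $h_k=\delta$, and (2.14) follows from $\delta\Lambda\le1/e$.

Now let $R\ge400$, so that $T=\Lambda R/400$. We prove by induction that, for $k\le m$,
$$h_k\le\delta\prod_{i=0}^{k-1}\frac{Rm}{8(m-i)}\le\delta(R/2)^k.\tag{2.15}$$
The second inequality follows from $m!/(m-k)!\ge(m/e)^k$. We also need $\sqrt\Lambda\le2^mR^{1/4}$, which follows from (2.12) and
$$m\log2+\frac{\Lambda}{12m}\ge\sqrt{\frac{\Lambda\log2}{3}}\ge\frac{\sqrt\Lambda}e\ge\log\sqrt\Lambda.$$

Assume (2.15) at some $k<m$, and put $j=m-k\ge1$. Then
$$\theta_k:=2Th_k\le\frac{\sqrt{\Lambda R}}{200\cdot2^m}(R/2)^{-j}\le(R/2)^{3/4-j}\le R^{-j/8}.$$
In particular, $h_k<1/(2T)\le1/2$ and $\log(1/\theta_k)\ge j\Lambda/(24m)$. Since $Rm/(400j)\ge1$, inequality (2.13) gives
$$h_{k+1}\le\delta+48\,\frac{Rm}{400j}\,h_k\le\frac{Rm}{8j}\,h_k.$$
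This completes the induction and proves the first part of (2.14). The second follows from $h_m\le\delta R^m=\varepsilon=1/(20\sqrt T)$.

*Step 5: The residual.* By (2.9) and (2.14), the diagonal term in (2.5) is at most $1/(2T)+h_m\le T^{-1/2}$. The square of the off-diagonal term is at most
$$\sup_\alpha e^{-2\alpha_+T}(\alpha_++h_{m-1})\le\frac1{2eT}+\frac1{2T}\le\frac1T.$$
Hence $\mathcal E_n\le T^{-1/2}\le20\varepsilon$. ∎

For $\delta=2^{-53}$, the scale $\varepsilon$ has the following values.

| $n$ | $2$ | $3$ | $5$ | $10$ | $\infty$ |
|---|---|---|---|---|---|
| $\varepsilon$ | $1.4\times10^{-6}$ | $1.5\times10^{-4}$ | $3.4\times10^{-3}$ | $0.026$ | $0.16$ |

Choosing a new horizon for each column helps, but it recovers only half of the digits.

**Corollary 2.6 (Pivot-dependent horizons).** *Let $0<\delta\le1/8$, and let the horizon for column $k$ be any positive function of $\alpha_1,\dots,\alpha_k$. Then $\sup_n\mathcal E_n\ge\sqrt\delta/8$. A suitable function of $\alpha_k$ alone achieves $\sup_n\mathcal E_n\le\sqrt\delta$.*

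*Proof.* By Theorem 2.3(c), we may assume that the rule is loaded. At the first pivot $\alpha=\delta$, this gives $\alpha g^2\le1/2$. Hence $e^{-\alpha T}\ge1/6$ by (2.10). Theorem 2.2(b) and (2.9) yield a residual of at least $e^{-1/2}\sqrt{2\delta}/6\ge\sqrt\delta/8$.

For the converse, note that $(e^{pT}-1)/p$ is continuous in $T$ and lies between $T$ and $e^T-1$. Choose $T(\alpha)$ to make it equal to $1/\delta$. The rule is loaded by (2.11), and $e^{-pT}=\delta/(p+\delta)$. The off-diagonal residual is therefore at most $\delta/\sqrt{p+\delta}\le\sqrt\delta$.

On the diagonal, if $\alpha>0$, then (2.8) and (2.9) give $p-\alpha\le ep\,e^{-2pT}\le e\delta/4$. If $-\delta\le\alpha\le0$, then $pT\le1/2$ and $p=\delta(e^{pT}-1)\le\delta$. In both cases $p-\alpha\le2\delta\le\sqrt\delta$. ∎

## 3. Floating-point arithmetic

The inputs in Section 2 were allowed to be slightly indefinite. The examples in this section are positive definite and exactly representable, and the algorithm's own rounding errors supply the perturbation. We assume that each inner product in Algorithm 2.1 is accumulated in order of increasing index and then subtracted. Every operation is rounded to nearest. Hats denote computed quantities.

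### 3.1. A double-precision example

Take IEEE double precision and $T=10^{14}$, and evaluate (2.7) as written. Let $b=1+3\cdot2^{-28}$. Then
$$\operatorname{fl}(b^2)=1+3\cdot2^{-27}+2^{-52}=b^2+7\cdot2^{-56}.$$
Consider the exactly representable matrix
$$A=\begin{bmatrix}1&b&0&0\\ b&\operatorname{fl}(b^2)+2^{-40}&2^{-20}&0\\0&2^{-20}&1+2^{-40}&2^{-7}\\0&0&2^{-7}&1\end{bmatrix}.$$
Its first three exact Cholesky pivots are
$$1,\qquad 2^{-40}+7\cdot2^{-56},\qquad 2^{-40}+\frac7{2^{16}+7}.$$
The third exceeds $2^{-14}$, so the fourth is positive and $A\succ0$.

Since $2^{99}/T=6338253001141147.007\ldots$, the relative error of $\operatorname{fl}(1/T)$ is below $2^{-54}$. Hence $\operatorname{fl}(T\operatorname{fl}(1/T))=1$. For $\alpha\in\{1,2^{-40}\}$ we have $\alpha T>90$, so the exponentials in (2.7) are absorbed in rounding. The computed scalars are then exactly $\hat\ell=\sqrt\alpha$ and $\hat g=1/\sqrt\alpha$.

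The algorithm therefore produces
$$\hat L_{21}=b,\quad\hat\alpha_2=2^{-40},\quad\hat L_{32}=1,\quad\hat\alpha_3=2^{-40},\quad\hat L_{43}=2^{13}.$$
Whatever real value is stored in $\hat L_{44}$, the last entry of the residual has magnitude at least $2^{26}-1$. Since $\|A\|_F<2.5$,
$$\frac{\|A-\hat L\hat L^\top\|_F}{\|A\|_F}>2\times10^7.$$

### 3.2. One matrix for every horizon

Now consider binary arithmetic with $t$ digits, $u=2^{-t}$ and unbounded exponent range. Assume that, for computed pivots in $[-1/T,1]$, the scalars in (2.7) are evaluated with relative error at most $Ku$, for an integer $K\ge1$. At other pivots they may take arbitrary finite values. Put $\kappa=2K+7$, and assume $\kappa^2u\le10^{-6}$.

**Theorem 3.1 (Attainable accuracy).** *Under these assumptions, unblocked FT-Cholesky satisfies the following.*

*(a) There is a positive definite floating-point matrix $A$ of order $n_0=t+40\kappa+4$, with $A_{ii}\le1$ and $\|A\|_2\le2$, such that for every $T>0$,*
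$$\|A-\hat L\hat L^\top\|_{\max}\ge\frac1{50\sqrt{\log(1/u)}}.$$

*(b) Suppose $\delta:=(4n(n+1)+3K)u\le1/100$, and take $T=\log(1/\delta)$. Every positive semi-definite floating-point matrix of order $n$ with $A_{ii}\le1$ satisfies*
$$\|A-\hat L\hat L^\top\|_{\max}\le\frac1{\sqrt{\log(1/\delta)}}.$$

*Proof.* The matrix in (a) has two blocks. The first defeats short horizons. The second uses the classical device of making many additions round in the same direction, and then amplifies their error along a tridiagonal chain.

*Step 1: Construction.* Put $T_0=8\log(1/u)$. Let $\sigma$ be the power of two with $1/(8T_0)<\sigma^2\le1/(2T_0)$, and set
$$A=\begin{bmatrix}\sigma^2&\sigma/2\\ \sigma/2&1\end{bmatrix}\oplus C.$$
The symmetric matrix $C$ has order $s+t$, where $s=40\kappa+2$. With $\beta=\operatorname{fl}(\sqrt{5u/8})$, the nonzero entries of its lower triangle are
$$\begin{aligned}
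&C_{jj}=1\quad(j<s),\qquad C_{s1}=\tfrac34,\qquad C_{sj}=\beta\quad(1<j<s),\\
&C_{ss}=\tfrac{13}{16}+30\kappa u,\qquad C_{kk}=\tfrac{13}{16},\quad C_{k,k-1}=\tfrac38\quad(k>s).
\end{aligned}$$
Since $\beta^2<3u/4$, the exact Cholesky pivot at index $s$ exceeds $1/4$. Later pivots follow the map $\alpha\mapsto\frac{13}{16}-\frac9{64\alpha}$, which preserves this property. Thus $A\succ0$. All absolute row sums are at most two, so $\|A\|_2\le2$.

*Step 2: Short horizons.* If $T\le T_0$, the first pivot of $A$ has $pT\le1$ by (2.9). Therefore
$$\hat L_{11}\hat L_{21}\le(1-e^{-1})(1+\kappa u)\,\sigma/2\le\sigma/3.$$
The residual is at least $\sigma/6>1/(48\sqrt{\log(1/u)})$.

*Step 3: Creating an error.* Let $T>T_0$. From here on, indices refer to $C$. For a computed pivot $\hat\alpha\in[1/8,1]$ and a floating-point number $r$, inequality (2.10) gives
$$\operatorname{fl}\big(\operatorname{fl}(\hat gr)^2\big)=(1+\theta)\,r^2/\hat\alpha,\qquad|\theta|\le\kappa u.\tag{3.1}$$

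The first $s-1$ pivots equal one. The inner product for $\hat\alpha_s$ starts with $\frac9{16}(1+\theta)$ and continues with $40\kappa$ terms in $(u/2,u)$. Its partial sums stay in $[1/2,1)$, where floating-point numbers are spaced by $u$. Each addition therefore adds exactly $u$, and the final subtraction is exact. Writing $d_k=1/4-\hat\alpha_k$, we obtain
$$d_s=10\kappa u+\tfrac9{16}\theta\in[9\kappa u,11\kappa u].$$

*Step 4: Amplifying the error.* For $k>s$, row $k$ of $\hat L$ is supported on columns $k-1$ and $k$. If $k\ge s$ and $9\kappa u\le d_k\le1/8$, then (3.1) gives
$$d_{k+1}\ge\frac9{16}\cdot\frac{1-\kappa u}{1-4d_k}-\frac9{16}-u\ge\frac94d_k-\frac98\kappa u-u\ge2d_k.$$
Consequently, $\hat\alpha_k<1/8$ for some $k$ with $s<k<s+t$. Since rounding is monotone, $\hat L_{k,k-1}^2>11/16$.

Suppose that every residual entry had magnitude at most $\xi=1/50$. The entries $(k,k)$, $(k+1,k+1)$ and $(k+1,k)$ would give
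$$\hat L_{kk}^2\le\tfrac18+\xi,\qquad\hat L_{k+1,k}^2\le\tfrac{13}{16}+\xi,\qquad\hat L_{kk}\hat L_{k+1,k}\ge\tfrac38-\xi.$$
These are incompatible, because $0.355^2>0.145\cdot0.8325$. This proves (a).

*Step 5: Upper bound.* The standard error bound for inner products [6, §3.1] shows that $\hat L$ is the exact output of Algorithm 2.1, with the computed scalars and pivots, on a symmetric matrix $A+E$ satisfying
$$|E_{ik}|\le\tfrac43(n+1)u\Big(|A_{ik}|+\sum_{j<k}|\hat L_{ij}\hat L_{kj}|\Big)\qquad(i\ge k).$$

We prove by induction on $k$ that $\sum_{j<k}\hat L_{ij}^2\le2$ for all $i\ge k$. If this holds up to $k$, the entries in the first $k$ rows and columns of $E$ have magnitude at most $4(n+1)u$. Let $E^{(k)}$ retain only these entries. Then $A+E^{(k)}+\delta I\succeq0$, and the first $k$ steps on $A+E^{(k)}$ produce the first $k$ columns of $\hat L$.

Suppose that a reduced matrix $S$ in these steps satisfies $S+\delta I\succeq0$. Its pivot $\hat\alpha$ is then at least $-\delta\ge-1/T$. It is at most one, because rounding is monotone. By (2.11),
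$$\hat g^2(\hat\alpha+\delta)\le(1+Ku)^2(1-\delta)\le1.$$
The step thus subtracts no more than exact elimination in $S+\delta I$ would. So the next reduced matrix has the same property. The diagonal after $k$ steps gives $\sum_{j\le k}\hat L_{ij}^2\le1+\delta$ for $i>k$, which completes the induction.

Taking $k=n$, all reduced matrices of $A+E$ satisfy $S+\delta I\succeq0$. Hence $r_{ik}^2\le2(\hat\alpha_k+\delta)$. By (2.1), (2.9) and $3Ku\le\delta$, the diagonal and off-diagonal entries of $A-\hat L\hat L^\top$ are bounded in magnitude by
$$\frac1{2T}+3\delta\qquad\text{and}\qquad\sqrt{\frac1{eT}+2\delta}+3\delta,$$
respectively. Since $\delta T\le1/20$ and $T\ge1$, both are at most $T^{-1/2}$. ∎

The matrix in (a) can be padded with an identity block. So, for fixed $K$, small $u$ and $n_0\le n\le u^{-1/3}$, the best worst-case residual is $\Theta(1/\sqrt{\log(1/u)})$. This remains true if $T$ is chosen after seeing the matrix. Since $n_0=O(\log(1/u))$, no choice of $T$ gives a bound of the form $\operatorname{poly}(n)\,u^c\|A\|_2$ with $c>0$.

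## 4. Discussion

For $0<\delta\le1/8$, the best guarantees that hold on $\mathcal A_n(\delta)$ in every dimension are as follows.

| Method | Best value of $\sup_n\mathcal E_n$ |
|---|---|
| FT-Cholesky with one horizon | $\Theta(1/\sqrt{\log(1/\delta)})$ |
| FT-Cholesky with pivot-dependent horizons | $\Theta(\sqrt\delta)$ |
| Any scalar rule | $\delta$, attained by diagonal loading |

The first row follows by letting $n\to\infty$ in Theorem 2.5, where the stated horizon eventually equals $\log(1/\delta)$.

These are worst-case results. They are consistent with the convergence statements and experiments of [9]. It would be useful to identify structured or random families on which long horizons are provably safe.

Two further questions remain. Section 2 applies to blocked and unblocked implementations alike, but Theorem 3.1 fixes the order of summation, and we have not treated compensated or stochastically rounded inner products. Also, the coupled gradient flow from which [9] derives its rule depends on $\|r\|_2$ as well as on the pivot. We do not know whether rules with this extra information admit a similar exact reduction.

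## Use of AI

This paper was written by an AI system. No computer experiments were run, and all numerical values are derived from the formulas in the text.
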